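\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\begin{frontmatter}

\title{A short convergence proof for multiobjective conjugate gradient methods without line search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns conjugate gradient methods for minimizing several smooth functions at once, with the line search replaced by a stepsize formula. Chen, Zhao, Tang and Yang (arXiv:2312.02461) gave global convergence theorems for such methods with the Fletcher--Reeves, conjugate descent, Dai--Yuan, Polak--Ribi\`ere--Polyak and Hestenes--Stiefel parameters. We show that, for nonnegative parameters, all five theorems follow from a single induction based on the triangle inequality. The same argument dispenses with strong convexity and admits every Dai--Yuan damping factor below one. A brief compactness argument then covers negative parameters of Fletcher--Reeves type, which the original statement allows but its proof does not treat.
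\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:1}

Many models in engineering, finance and machine learning involve competing criteria. They lead to the problem
\begin{equation}\label{mop}
  \min_{x\in\R^n}\quad F(x)=(f_1(x),\ldots,f_m(x))^\top,
\end{equation}
in which every $f_i:\R^n\to\R$ is continuously differentiable. Unlike scalarization, descent methods treat \eqref{mop} without weighting the objectives in advance. Their prototype is the method of Fliege and Svaiter \cite{FS}, which is built on
\begin{equation}\label{psi}
  \psi(x,d)=\max_{1\le i\le m}\langle\nabla f_i(x),d\rangle,
  \qquad
  v(x)=\mathop{\rm argmin}_{d\in\R^n}\Big\{\psi(x,d)+\frac12\|d\|^2\Big\}.
\end{equation}

Conjugate gradient (CG) methods for \eqref{mop} go back to Lucambio P\'erez and Prudente \cite{LP18}. With $v^k=v(x^k)$, they read
\begin{equation}\label{cg}
  x^{k+1}=x^k+t_kd^k,\qquad d^0=v^0,\qquad d^k=v^k+\beta_kd^{k-1}\quad(k\ge1).
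\end{equation}
We use the abbreviations
\[
  p_k=-\psi(x^k,d^k),\qquad
  y_k=\psi(x^k,d^{k-1})-\psi(x^{k-1},d^{k-1}),\qquad
  z_k=\psi(x^{k-1},v^k)-\psi(x^k,v^k).
\]
Since $\psi(x^k,v^k)=-\|v^k\|^2$ (see Section \ref{sec:2}), the Fletcher--Reeves (FR), conjugate descent (CD), Dai--Yuan (DY), Polak--Ribi\`ere--Polyak (PRP) and Hestenes--Stiefel (HS) parameters of \cite{LP18} are
\[
  \beta_k^{\rm FR}=\frac{\|v^k\|^2}{\|v^{k-1}\|^2},\quad
  \beta_k^{\rm CD}=\frac{\|v^k\|^2}{p_{k-1}},\quad
  \beta_k^{\rm DY}=\frac{\|v^k\|^2}{y_k},\quad
  \beta_k^{\rm PRP}=\frac{z_k}{\|v^{k-1}\|^2},\quad
  \beta_k^{\rm HS}=\frac{z_k}{y_k}.
\]

In \cite{LP18} the stepsize comes from a Wolfe line search. Chen, Zhao, Tang and Yang \cite{CZTY} take instead
\begin{equation}\label{tk}
  t_k=\frac{\delta\,p_k}{(d^k)^\top B^kd^k},
\end{equation}
with $\delta>0$ and $B^k$ positive definite. For $m=1$ this is the formula of Sun and Zhang \cite{SZ}; see \cite{LI,Dai} for related scalar work. The main result of \cite{CZTY}, stated there as Theorems 4.1--4.5, is that $\liminf_{k\to\infty}\|v^k\|=0$ for the damped FR, CD, damped DY, truncated PRP and truncated HS rules. Its proof first derives a second summability lemma from the Zoutendijk condition. For FR, a recursion for $\|d^k\|^2$ then leads to a divergent harmonic series. CD and DY are reduced to FR, and two further arguments handle PRP and HS. Strong convexity is assumed for DY and HS. A revised version \cite{CTZY} follows the same route, with nonnegative parameters only.

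The closest recent work is \cite{LP26}. Under Wolfe-type line searches, it treats FR and DY together by means of weights $\omega_k$ with $0\le\beta_k\le\omega_k/\omega_{k-1}$, and it reaches the undamped parameters. That proof also uses a recursion for $\|d^k\|^2$ and the harmonic series, together with an estimate of the cross term $\langle v^k,d^{k-1}\rangle$ and a convergent infinite product.

In this paper we prove the result of \cite{CZTY} without any of these devices. If $\|v^k\|$ stays away from zero, then each of the five rules eventually satisfies
\[
  w_k\ge(1-\sigma)\|v^k\|^2+|\beta_k|\,w_{k-1}
\]
for some $\sigma<1$, with $w_k=\|v^k\|^2$ or $w_k=p_k$. Comparison with $\|d^k\|\le\|v^k\|+|\beta_k|\|d^{k-1}\|$ gives $\|d^k\|\le Cw_k$. For nonnegative parameters $w_k\le p_k$, whereas the stepsize forces $p_k/\|d^k\|\to0$, and this is the desired contradiction. The FR theorem of \cite{CZTY} also admits $\beta_k<0$, although its proof relies on \cite[Lemma 4.1]{CZTY}, which assumes $\beta_k\ge0$. We supply a proof for this case as well.

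Several ingredients are borrowed. The two weights are the normalizations used in the scalar analyses of Al-Baali \cite{AB} and Dai and Yuan \cite{DY99}. Handling them through one auxiliary sequence is an idea found in \cite{DY03} and \cite[Theorem 4.3]{LP26}. The observation that short steps make $z_k$ small underlies Property $(*)$ of Gilbert and Nocedal \cite{GN} and is also used in \cite{CZTY}. The stepsize estimates are in substance those of \cite{SZ,CZTY}, and we prove them afresh.

Section \ref{sec:2} recalls the facts we need about $\psi$ and $v$. Section \ref{sec:3} examines a single step, and Section \ref{sec:4} proves convergence. Section \ref{sec:5} closes with some comments.

\section{Preliminaries}\label{sec:2}

The norm is Euclidean, $\langle m\rangle=\{1,\ldots,m\}$, and $\preceq$ is the componentwise order on $\R^m$. A vector $d$ is a \emph{descent direction} at $x$ if $\psi(x,d)<0$, and $x$ is \emph{Pareto critical} if there is no such vector. Thus $d^k$ is a descent direction at $x^k$ exactly when $p_k>0$. By \eqref{psi}, the function $\psi$ is continuous, and $\psi(x,\cdot)$ is subadditive and positively homogeneous.

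The following standard fact is the only result that we quote.

\begin{proposition}{\rm\cite{FS}}\label{prop:v}
The mapping $v$ is well defined and continuous, and $v(x)=0$ if and only if $x$ is Pareto critical.
\end{proposition}

By the definition of $v(x)$, the function $t\mapsto t\psi(x,v(x))+t^2\|v(x)\|^2/2$ on $(0,\infty)$ is minimal at $t=1$. Differentiating there gives
\begin{equation}\label{vv}
  \psi(x,v(x))=-\|v(x)\|^2 .
\end{equation}

\section{The stepsize and its properties}\label{sec:3}

We list the hypotheses of \cite{CZTY}, with the same numbering.

\begin{assumption}\label{A1}
$\LL=\{x\in\R^n:F(x)\preceq F(x^0)\}$ is bounded.
\end{assumption}

\begin{assumption}\label{A2}
There are $L>0$ and an open set $\mathcal B\supset\LL$ such that $\|\nabla f_i(x)-\nabla f_i(x')\|\le L\|x-x'\|$ for $x,x'\in\mathcal B$ and $i\in\langle m\rangle$.
\end{assumption}

\begin{assumption}\label{A3}
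There is $\mu>0$ such that $\langle\nabla f_i(x)-\nabla f_i(x'),x-x'\rangle\ge\mu\|x-x'\|^2$ for $x,x'\in\mathcal B$ and $i\in\langle m\rangle$.
\end{assumption}

\begin{assumption}\label{A4}
There are $a_{\min},a_{\max}>0$ such that $a_{\min}\|d\|^2\le d^\top B^kd\le a_{\max}\|d\|^2$ for $d\in\R^n$ and $k\ge0$.
\end{assumption}

As in \cite{CZTY}, we always take $0<\delta<a_{\min}/L$, so that
\[
  q:=L\delta/a_{\min}\in(0,1).
\]
Assumption \ref{A2} gives
\begin{equation}\label{lip}
  |\psi(x,d)-\psi(x',d)|\le L\|x-x'\|\,\|d\|\qquad(x,x'\in\LL,\ d\in\R^n).
\end{equation}
When $p_k>0$, Assumption \ref{A4} and \eqref{tk} give
\begin{equation}\label{tb}
  \frac{\delta}{a_{\max}}\,p_k\le t_k\|d^k\|^2\le\frac qL\,p_k .
\end{equation}
The next lemma rests on the fact that the step ends while every objective is still decreasing.

\begin{lemma}\label{lem:step}
Let Assumptions {\rm\ref{A2}} and {\rm\ref{A4}} hold, and let $x^k\in\LL$ and $p_k>0$. Then:
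\begin{enumerate}
\item[\rm(i)] $f_i(x^{k+1})\le f_i(x^k)-(1-q)t_kp_k$ for all $i\in\langle m\rangle$, and so $x^{k+1}\in\LL$;
\item[\rm(ii)] $y_{k+1}\le qp_k$;
\item[\rm(iii)] if $\beta_{k+1}\ge0$, then $p_{k+1}\ge\|v^{k+1}\|^2+\beta_{k+1}(p_k-y_{k+1})\ge\|v^{k+1}\|^2$.
\end{enumerate}
\end{lemma}
\noindent{\bf Proof.}
As $\LL$ is closed, there is a largest $T\in[0,t_k]$ such that $x^k+td^k\in\LL$ for all $t\in[0,T]$. For these $t$, \eqref{lip} and \eqref{tb} yield
\begin{equation}\label{slope}
  \psi(x^k+td^k,d^k)\le-p_k+Lt\|d^k\|^2\le-(1-q)p_k<0 .
\end{equation}
Hence every $f_i(x^k+td^k)$ keeps decreasing slightly beyond $t=T$, which forces $T=t_k$. Integrating \eqref{slope} gives (i), and taking $t=t_k$ gives (ii). If $\beta_{k+1}\ge0$, then sublinearity and \eqref{vv} give
\[
  \psi(x^{k+1},d^{k+1})\le-\|v^{k+1}\|^2+\beta_{k+1}\psi(x^{k+1},d^k).
\]
Since $\psi(x^{k+1},d^k)=y_{k+1}-p_k<0$, this is (iii).
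\qed

\begin{corollary}\label{cor:small}
Let Assumptions {\rm\ref{A1}}, {\rm\ref{A2}} and {\rm\ref{A4}} hold. If $p_k>0$ for all $k\ge0$, then $\{x^k\}\subset\LL$,
\begin{equation}\label{small}
  \frac{p_k}{\|d^k\|}\to0\qquad\text{and}\qquad\|x^{k+1}-x^k\|\to0 .
\end{equation}
\end{corollary}
\noindent{\bf Proof.}
By Lemma \ref{lem:step}(i), the iterates stay in the compact set $\LL$. As $f_1$ is bounded below on $\LL$, the same item gives $t_kp_k\to0$. It remains to note that, by \eqref{tb},
\[
  \frac{p_k^2}{\|d^k\|^2}\le\frac{a_{\max}}{\delta}\,t_kp_k
  \qquad\text{and}\qquad
  \|x^{k+1}-x^k\|^2\le\frac qL\,t_kp_k .
\]
Both limits follow.
\qed

\section{Convergence analysis}\label{sec:4}

The \emph{CG algorithm} is the iteration \eqref{cg} with the stepsize \eqref{tk}. It stops if $v^k=0$, that is, at a Pareto critical point. We therefore consider only runs in which $v^k\ne0$ for all $k$. For such a run, $\liminf_{k\to\infty}\|v^k\|=0$ fails exactly when there is $\gamma>0$ with
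\begin{equation}\label{stall}
  \|v^k\|\ge\gamma\qquad\text{for all }k\ge0 .
\end{equation}

\begin{lemma}\label{lem:comp}
Suppose that \eqref{stall} holds. Let $\sigma<1$, and let $w_0,w_1,\ldots$ be positive numbers such that
\begin{equation}\label{w}
  w_k\ge(1-\sigma)\|v^k\|^2+|\beta_k|\,w_{k-1}\qquad\text{for all large }k.
\end{equation}
Then there is $C>0$ such that $\|d^k\|\le Cw_k$ for all $k$.
\end{lemma}
\noindent{\bf Proof.}
Let \eqref{w} hold for $k>K$. Take $C\ge1/((1-\sigma)\gamma)$ so large that the claim holds for $k\le K$. For $k>K$, induction gives
\[
  \|d^k\|\le\|v^k\|+|\beta_k|\,\|d^{k-1}\|\le C(1-\sigma)\|v^k\|^2+C|\beta_k|\,w_{k-1}\le Cw_k ,
\]
as required.
\qed

\medskip
We now treat the five rules together.

\begin{theorem}\label{thm:main}
Let Assumptions {\rm\ref{A1}}, {\rm\ref{A2}} and {\rm\ref{A4}} hold, and let $\xi,\eta\in(0,1)$. Consider the CG algorithm with one of the rules
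\[
  0\le\beta_k\le\xi\beta_k^{\rm FR},\qquad
  \beta_k=\beta_k^{\rm CD},\qquad
  \beta_k=\eta\max\{\beta_k^{\rm DY},0\},
\]
\[
  \beta_k=\max\{\beta_k^{\rm PRP},0\},\qquad
  \beta_k=\max\{\beta_k^{\rm HS},0\},
\]
where the DY and HS rules set $\beta_k=0$ if $y_k=0$. Then $p_k\ge\|v^k\|^2$ for all $k$, and $\liminf_{k\to\infty}\|v^k\|=0$.
\end{theorem}
\noindent{\bf Proof.}
We have $p_0=\|v^0\|^2$, and each rule gives $\beta_k\ge0$ when $p_{k-1}>0$. So Lemma \ref{lem:step} and induction show that $p_k\ge\|v^k\|^2>0$ for all $k$. In particular, \eqref{small} holds.

Suppose that \eqref{stall} holds. By \eqref{lip} and \eqref{small}, for all large $k$,
\[
  |z_k|\le L\|x^k-x^{k-1}\|\,\|v^k\|\le\tfrac12\|v^k\|^2 .
\]
Put $\sigma=\max\{\xi,\eta,q,\frac12\}<1$. For large $k$, the definitions of the rules, with Lemma \ref{lem:step}(ii) for CD, then give
\begin{align}
  \beta_k\|v^{k-1}\|^2&\le\sigma\|v^k\|^2\qquad\text{for FR and PRP},\label{I}\\
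  \beta_k\,y_k&\le\sigma\|v^k\|^2\qquad\text{for CD, DY and HS}.\label{II}
\end{align}
Indeed, the left side is at most $\xi\|v^k\|^2$ for FR, $q\|v^k\|^2$ for CD, $\eta\|v^k\|^2$ for DY, and $|z_k|$ for PRP and HS.

Inequality \eqref{I} is \eqref{w} with $w_k=\|v^k\|^2$. Inequality \eqref{II} gives \eqref{w} with $w_k=p_k$, because $p_k\ge\|v^k\|^2-\beta_ky_k+\beta_kp_{k-1}$ by Lemma \ref{lem:step}(iii). In both cases Lemma \ref{lem:comp} yields $\|d^k\|\le Cw_k\le Cp_k$, contrary to \eqref{small}.
\qed

\medskip
For negative parameters Lemma \ref{lem:step}(iii) is unavailable, and we pass to the limit in the recursion for $d^k$ instead.

\begin{theorem}\label{thm:signed}
Let Assumptions {\rm\ref{A1}}, {\rm\ref{A2}} and {\rm\ref{A4}} hold, and let $\xi\in(0,1)$. Consider the CG algorithm with $|\beta_k|\le\xi\beta_k^{\rm FR}$. If every $d^k$ is a descent direction, then $\liminf_{k\to\infty}\|v^k\|=0$.
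\end{theorem}
\noindent{\bf Proof.}
Suppose that \eqref{stall} holds. Lemma \ref{lem:comp} with $w_k=\|v^k\|^2$ and $\sigma=\xi$ gives $\|d^k\|\le C\|v^k\|^2$. As $v$ is bounded on $\LL$, the sequences $\{d^k\}$ and $\{\beta_k\}$ are bounded, and $p_k\to0$ by \eqref{small}.

Let $\bar x$ be an accumulation point of $\{x^k\}$, so that $\bar v:=v(\bar x)\ne0$. The set
\[
  D=\{d\in\R^n:(\bar x,d)\text{ is an accumulation point of }\{(x^k,d^k)\}\}
\]
is nonempty and bounded. Given $d\in D$, take a subsequence along which $(x^k,d^k,d^{k-1},\beta_k)$ converges to some $(\bar x,d,d',\beta)$. Along it $x^{k-1}\to\bar x$ by \eqref{small}, and hence $\beta_k^{\rm FR}\to1$. Therefore
\begin{equation}\label{limit}
  \psi(\bar x,d)=0,\qquad d=\bar v+\beta d',\qquad d'\in D,\qquad|\beta|\le\xi .
\end{equation}
It follows that $r=\sup_{d\in D}{\rm dist}(d,\R\bar v)$ satisfies $r\le\xi r$. Thus $r=0$, and $D$ lies on the line $\R\bar v$. On this line $\psi(\bar x,\cdot)$ vanishes only at the origin, since $\langle\nabla f_i(\bar x),\bar v\rangle<0$ for every $i$ by \eqref{vv}. So $D=\{0\}$, and \eqref{limit} gives $\bar v=0$, a contradiction.
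\qed

\medskip
Finally, we recover Theorems 4.1--4.5 of \cite{CZTY} under their original hypotheses. This is the only place where Assumption \ref{A3} enters.

\begin{corollary}\label{cor:source}
Let Assumptions {\rm\ref{A2}} and {\rm\ref{A4}} hold. The CG algorithm satisfies $\liminf_{k\to\infty}\|v^k\|=0$ in each of the following cases:
\begin{enumerate}
\item[\rm(i)] Assumption {\rm\ref{A1}} holds, $|\beta_k|\le\xi\beta_k^{\rm FR}$ with $0<\xi<1$, and every $d^k$ is a descent direction;
\item[\rm(ii)] Assumption {\rm\ref{A1}} holds and $\beta_k=\beta_k^{\rm CD}$;
\item[\rm(iii)] Assumption {\rm\ref{A3}} holds and $\beta_k=\eta\beta_k^{\rm DY}$, where $0<\eta<(1-c)/(1+c)$ and $c=1-\mu\delta/a_{\max}$;
\item[\rm(iv)] Assumption {\rm\ref{A1}} holds and $\beta_k=\max\{\beta_k^{\rm PRP},0\}$;
\item[\rm(v)] Assumption {\rm\ref{A3}} holds and $\beta_k=\max\{\beta_k^{\rm HS},0\}$.
\end{enumerate}
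Moreover, under Assumption {\rm\ref{A3}} the rule $\beta_k=\beta_k^{\rm DY}$ generates descent directions.
\end{corollary}
\noindent{\bf Proof.}
Case (i) is Theorem \ref{thm:signed}, and (ii) and (iv) are contained in Theorem \ref{thm:main}.

Let Assumption \ref{A3} hold. If $x^k\in\LL$ and $p_k>0$, then $x^{k+1}\in\LL$ and $\langle\nabla f_i(x^{k+1}),d^k\rangle>\langle\nabla f_i(x^k),d^k\rangle$ for all $i$, so $y_{k+1}>0$. By Lemma \ref{lem:step}(iii) and induction, all $p_k$ and $y_k$ are positive in (iii), in (v), and for $\beta_k=\beta_k^{\rm DY}$. This proves the last assertion. Also, $\mu\le L$ gives $c>0$, so $\eta<1$. Hence (iii) and (v) are rules of Theorem \ref{thm:main}.

It remains to see that Assumption \ref{A3} makes $\LL$ bounded. This is standard when $\mathcal B$ is convex, and the following argument covers any $\mathcal B$. Put $R=\max_i\|\nabla f_i(x^0)\|/\mu$. Whenever $x^0+su\in\LL$ with $\|u\|=1$ and $s>R$, we have $\langle\nabla f_i(x^0+su),u\rangle\ge\mu(s-R)>0$ for all $i$. So all objectives decrease as we move from such a point to $x^0+Ru$, and the segment stays in $\LL$, as in Lemma \ref{lem:step}. Integration gives $\mu(s-R)^2/2\le f_1(x^0)-\min_{\|x-x^0\|\le R}f_1(x)$, which bounds $s$.
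\qed

\begin{remark}
The version \cite{CTZY} allows a variable factor $\delta_k\in[\underline\delta,\overline\delta]\subset(0,a_{\min}/L)$ and restarts when descent is lost. It is covered by taking $\delta=1$ and replacing $B^k$ with $B^k/\delta_k$. By Lemma \ref{lem:step}(iii), no restart occurs.
\end{remark}

\section{Conclusion and remarks}\label{sec:5}

We have derived the convergence theorems of \cite{CZTY} from the slope bound \eqref{slope} and the comparison in Lemma \ref{lem:comp}, adding one passage to the limit for negative parameters. No lower bound on the denominator $y_k$ is needed, because it cancels in \eqref{II}. This is why Theorem \ref{thm:main} holds without convexity and for every $\eta<1$. That theorem also makes no use of the continuity of $v$, and it uses Assumption \ref{A1} only to bound one objective from below on $\LL$.

The argument does require $\sigma<1$. Like \cite{CZTY}, it therefore says nothing about convergence for $\xi=1$ or $\eta=1$. For these undamped methods under Wolfe-type line searches, see \cite{LP26}.

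\end{document}
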